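# A Proof of Stone's Module Assignment Theorem by Conservation of Flow

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Stone reduced the assignment of program modules to $n$ processors to the partitioning of a weighted graph. He showed that, when the weights are nonnegative, the nodes that a single two-processor flow associates with a processor go with that processor in some optimal partition. We prove this theorem by applying conservation of flow once, to the nodes that are misplaced. The proof compares no cuts and uses neither submodularity nor a decomposition into paths. The saving over the standard exchange argument is one step, and it relies on having the flow, which Stone's hypothesis supplies. We also prove his two-processor theorem, by a direct count for which no improvement is claimed.**

*Index Terms*—**Cutsets, distributed computers, isolating cuts, maximum flows, module assignment, multiterminal cuts.**

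## I. Introduction

The modules of a distributed program should run where they are fastest, but modules that communicate should run together. Stone [10] expressed this conflict as a cut problem and proved two theorems. The first says that cutsets of a suitable graph have the same weights as the corresponding assignments, so that one maximum flow solves the two-processor problem. The second says that, for any number of processors, a flow from one processor to all the others determines part of an optimal partition. The first theorem is a matter of accounting. The second needs an argument, and it is the one whose proof we simplify.

Stone's proof adapts a technique of Gomory and Hu [5]. It crosses two cuts and combines three inequalities among four regions. The result is now known as the Isolation Lemma of Dahlhaus *et al.* [3]. The shortest earlier proof known to us is the exchange argument associated with that lemma: move the misplaced nodes, and justify the move by comparing a minimum cut with a competing cut. Cao *et al.* [2, Lemma 3.2] use both the direct and the submodular form of such an argument for a related statement. Kovtun [7] obtained a version for labeling problems; see also [6, Theorem 1].

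The closest work in method is that of Reidl and Wahlström [8, Lemma 4.1 and Corollary 4.2], who treat the more general case of metric costs. They charge the move to the paths of a maximum flow and then apply submodularity. Dual certificates for improving moves also appear in Shekhovtsov [9].

The theorem, the move, and the idea of paying for the move with a flow thus all belong to earlier work. Our contribution is to observe that the move is paid for by the equation "flow out equals flow in" at the moved nodes. We have not found the proof in this form, although so short an argument may be folklore.

Section II describes the model, and Section III reviews flows. Section IV treats two processors. The main proof appears in Section V, together with a comparison with the exchange argument. The last section summarizes what is gained and what is not.

## II. The Assignment Model

There are $n\ge 2$ processors and finitely many modules. Module $v$ costs $T_i(v)\ge 0$ to run on processor $i$. Two modules $u$ and $v$ incur a communication cost $c(u,v)=c(v,u)\ge 0$ when they are on different processors. An *assignment* $p$ gives each module a processor, and its cost is

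$$\sum_v T_{p(v)}(v)+\sum_{\{u,v\}:\,p(u)\ne p(v)}c(u,v). \tag{1}$$

We take all costs to be finite. An infinite running time, which marks a forbidden placement, can be replaced by any number exceeding the cost of one permitted assignment. This does not change the optimal assignments.

## III. Cutsets and Flows

Consider an undirected graph on a finite node set $V$, with *distinguished* nodes $S_1,\dots,S_n$. The other nodes are *interior*. Branch $uv$ has weight $c(u,v)\ge0$, and $c(u,v)=0$ if there is no such branch.

A *partition* is a map $p:V\to\{1,\dots,n\}$ with $p(S_i)=i$ for every $i$. It *cuts* the branches $uv$ with $p(u)\neq p(v)$, and its weight $w(p)$ is the total weight of those branches. A *cutset* is an inclusion-minimal set of branches whose removal leaves no path between two different distinguished nodes.

For a function $g$ on pairs of nodes, write $g(U,W)=\sum_{u\in U,\,v\in W}g(u,v)$. A *flow* is a real function $f$ satisfying

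$$f(u,v)=-f(v,u),\qquad f(u,v)\le c(u,v),\qquad f(\{u\},V)=0\ \text{ for interior }u.$$

The first condition gives $f(U,U)=0$ for every $U$. The last is *conservation*. We regard $S_1$ as the source and $S_2,\dots,S_n$ as sinks, so the *value* of $f$ is $f(\{S_1\},V)$.

*Definition:* A flow $f$ *associates* a set $X$ with $S_1$ if $S_1$ is the only distinguished node in $X$ and every branch leaving $X$ is saturated:

$$f(u,v)=c(u,v)\qquad(u\in X,\ v\notin X). \tag{2}$$

This is the condition on which the Ford-Fulkerson algorithm [4] stops. Given a maximum flow, the algorithm *labels* the nodes reachable from $S_1$ by steps $(u,v)$ with $f(u,v)<c(u,v)$. No sink is labeled, since otherwise the flow could be increased. The labeled set satisfies (2) by construction.

The definition also covers any other way of choosing a minimum cut. If $S_1$ is the only distinguished node in $Z$, then the value of $f$ equals

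$$f(Z,V)=f(Z,V\setminus Z)\le c(Z,V\setminus Z),$$

with equality exactly when $Z$ satisfies (2). For a maximum flow the labeled set attains equality. The sets that a maximum flow associates with $S_1$ are therefore exactly the source sides of the minimum cuts. This is the max-flow min-cut theorem [4]. The proof in Section V uses only (2).

## IV. The Two-Processor Problem

Stone's *modified graph* has the modules as interior nodes, joined by branches that carry their communication costs. Every module is also joined to every distinguished node, and branches of weight zero are retained. For two processors the weights are

$$c(v,S_1)=T_2(v),\qquad c(v,S_2)=T_1(v).$$

Partitions of this graph are the same thing as assignments.

*Theorem (Stone):* Sending an assignment to the set of branches it cuts is a one-to-one correspondence between assignments and cutsets of the modified graph. Corresponding assignments and cutsets have equal cost and weight.

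*Proof:* Let $C(p)$ be the set of branches cut by $p$. At module $v$ it contains one branch to a distinguished node, and that branch weighs $T_{p(v)}(v)$. Its remaining branches make up the second sum in (1). Hence the weight of $C(p)$ is the cost of $p$.

The set $C(p)$ separates the distinguished nodes. It is minimal, because each node $u$ either is $S_{p(u)}$ or is joined to it by an uncut branch, so restoring a cut branch $uv$ connects $S_{p(u)}$ to $S_{p(v)}$. These uncut branches also determine $p$ from $C(p)$.

Conversely, remove a cutset $F$. Give each component the index of its distinguished node, or index 1 if it has none. The resulting $p$ has $C(p)\subseteq F$, and minimality gives $C(p)=F$. ∎

By Section III, an optimal assignment is obtained from a maximum flow by putting the labeled modules on processor 1 and the rest on processor 2.

## V. Three or More Processors

For general $n$, Stone's weights can be written as a constant minus a running time, a form also used in [1]:

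$$c(v,S_i)=L(v)-T_i(v),\qquad L(v)=\frac1{n-1}\sum_{j=1}^n T_j(v).$$

The $n$ weights at $v$ sum to $L(v)$. An assignment cuts all of these branches but the one to $S_{p(v)}$, and so pays $T_{p(v)}(v)$. The rest of the preceding proof did not use $n=2$, so the correspondence holds for every $n$.

Some of these weights may be negative. As in [10], we add a large enough constant to the $n$ branches at each module. Every partition then gains the same weight, and the optimal ones are unchanged.

We now come to the main theorem. Stone states it for one node of $X$ at a time. We prove it for all of $X$ at once, in an arbitrary graph of the kind described in Section III.

*Theorem (Stone):* In a graph with nonnegative weights and $n\ge2$ distinguished nodes, let a flow $f$ associate $X$ with $S_1$. Then some minimum weight partition places every node of $X$ with $S_1$.

*Proof:* Take a minimum weight partition $p$. Split $X$ into the set $K$ of nodes that $p$ places with $S_1$ and the set $D$ of the others, and put $Y=V\setminus X$. All nodes of $D$ are interior, so moving them to $S_1$ gives a partition $q$.

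The move can newly cut only branches from $D$ to $Y$, and it uncuts every branch from $K$ to $D$. The former are saturated, and the flow they carry out of $D$ must enter $D$ through the latter. Thus

$$w(q)-w(p)\ \le\ c(D,Y)-c(K,D)\ \le\ f(D,Y)-f(K,D)\ =\ f(D,V)\ =\ 0. \tag{3}$$

So $q$ also has minimum weight. ∎

The proof is unaffected by infinite weights, provided that $f$ and $w(p)$ are finite.

As an example, take the following graph and flow.

| Branch | $S_1A$ | $S_1B$ | $AB$ | $AS_2$ | $BE$ | $ES_3$ |
|---|---|---|---|---|---|---|
| Weight | 4 | 2 | 1 | 2 | 2 | 3 |
| Flow, from first node to second | 2 | 2 | 0 | 2 | 2 | 2 |

The flow associates $X=\{S_1,A,B\}$ with $S_1$. Inequality (3) holds for any partition, so let $p$ place $A$ with $S_2$, and $B$ and $E$ with $S_3$. Then $D=\{A,B\}$. Four units leave $D$ on saturated branches, so the branches entering it weigh at least four. They in fact weigh six, and the move lowers the weight of the partition from 7 to 4.

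Let us compare this with the exchange argument. Both proofs make the same move, and both need $c(D,Y)\le c(K,D)$. The exchange argument reaches this inequality as follows.

1) It deduces from the flow that $X$ is the source side of a minimum cut.

2) It checks that $K$ defines a competing cut.

3) It expands $c(X,Y)\le c(K,V\setminus K)$ and cancels the common term $c(K,Y)$.

The first of these is itself proved by summing conservation over $X$ and over the competing set. Our proof replaces the whole comparison of cuts by a single sum over $D$. Neither the minimality of $X$ nor the value of the flow is mentioned.

The same calculation yields two refinements. We claim no novelty for their statements.

First, if $X$ is the labeled set, then *every* minimum weight partition places $X$ with $S_1$. Indeed, if $D$ is nonempty, a labeling path from $S_1$ first enters $D$ by a step $(u,v)$ with $u\in K$ and $f(u,v)<c(u,v)$. The second inequality in (3) is then strict, which contradicts the choice of $p$. The labeled sets of all $n$ distinguished nodes may therefore be fixed simultaneously.

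Second, suppose as in [8] that a branch $uv$ costs $c(u,v)\,d(p(u),p(v))$, where $d$ is a metric on $\{1,\dots,n\}$. Put $h(v)=d(1,p(v))$. At each $u\in X$ we have $h(u)f(\{u\},V)=0$, by conservation or because $h(S_1)=0$. Together with (2), this gives

$$\sum_{u\in X,\,v\in Y}c(u,v)h(v)=\sum_{uv} f(u,v)\bigl(h(v)-h(u)\bigr)\le\sum_{uv}c(u,v)\,d(p(u),p(v)).$$

The last two sums run once over each branch with an end in $X$, and the inequality follows from $|f|\le c$ and the triangle inequality. The left side is the cost of these branches after the move, and the right side is their cost before it. No other branch changes cost. The theorem therefore holds for metric costs as well, without the path decomposition or the submodular step of [8].

## VI. Summary and Conclusions

Stone's $n$-processor theorem follows from the fact that the flow leaving the misplaced nodes equals the flow entering them. The proof needs only nonnegative weights and the stopping condition of the flow algorithm. Three limits should be stated.

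1) The gain is modest, because the exchange argument is already short. If the hypothesis is restated to supply a minimum cut and no flow, our proof must first obtain a flow from Section III, and the exchange argument is then at least as direct.

2) The two-processor theorem is a term-by-term identity. We have proved it in full, but our proof is Stone's count and is not simpler in substance.

3) The theorem fixes only part of a partition. Finding a minimum weight partition is NP-hard already for $n=3$ [3], so the efficient general algorithm that Stone sought does not exist unless P = NP.

## References

[1] Y. Boykov, O. Veksler, and R. Zabih, "Markov random fields with efficient approximations," in *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 1998.

[2] Y. Cao, J. Chen, and J.-H. Fan, "An $O^*(1.84^k)$ parameterized algorithm for the multiterminal cut problem," arXiv:1711.06397.

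[3] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, pp. 864–894, 1994.

[4] L. R. Ford, Jr., and D. R. Fulkerson, *Flows in Networks*. Princeton, NJ: Princeton Univ. Press, 1962.

[5] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *J. SIAM*, vol. 9, pp. 551–570, 1961.

[6] I. Gridchyn and V. Kolmogorov, "Potts model, parametric maxflow and $k$-submodular functions," arXiv:1310.1771, 2013.

[7] I. Kovtun, "Partial optimal labeling search for a NP-hard subclass of (max,+) problems," in *Proc. DAGM Symp. Pattern Recognition*, 2003.

[8] F. Reidl and M. Wahlström, "Parameterized algorithms for zero extension and metric labelling problems," arXiv:1802.06026, 2018.

[9] A. Shekhovtsov, "Maximum persistency in energy minimization," arXiv:1404.3653, 2014.

[10] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Trans. Software Eng.*, vol. SE-3, pp. 85–93, Jan. 1977.
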